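# A Sharp Approximation Threshold for Adversarial Blocking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits in which every pull blocks the arm for an adversarially chosen duration between $d$ and $D$, and the rewards have path variation at most $B_T$ over $T$ rounds. Bishop, Chan, Mandal and Tran-Thanh obtained $\alpha$-regret $O(\sqrt{(K+D)TB_T})$ against the offline optimum, for $\alpha=d/(d+D)$ and known $B_T$. We improve both the ratio and the rate, without knowing $B_T$. We first show that the problem has a sharp threshold $\alpha^*$. Above it the regret is linear, and below it the regret is $O(1+B_T)$ for fixed $K$, $D$ and $\alpha$. At the threshold, our algorithm `RPA` has regret $O(\sqrt{KT(1+B_T/d)})$, independently of $D$. We prove that $d/D\le\alpha^*\le(1+\sqrt d)^2/D$, and that $\alpha^*=(4-o(1))/D$ when $d=1$. At the earlier ratio $d/(d+D)$, a deterministic algorithm `QGA` has regret at most $4K+(4+2K/D)B_T$ for every horizon. We also determine the minimax regret up to universal constants for all $\alpha\in[d/(2D),d/D]$, provided that $K\ge128D$ and $B_T\ge d$.

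## 1 Introduction

In a blocking bandit, using an arm takes it out of service for a while. Think of a dispatcher who assigns jobs to servers, and who learns the value and length of a job only after assigning it. Bishop et al. [2020] introduced the adversarial version of this problem. Durations are arbitrary, rewards drift within a budget, and the learner competes with a fraction $\alpha$ of the best schedule in hindsight.

Their main theorem gives the algorithm `RGA` an $\alpha$-regret of $O(\sqrt{(K+D)TB_T})$ at $\alpha=d/(d+D)$. They left three questions open:

- Is $\sqrt T$ regret possible when $B_T$ is unknown?
- Is sublinear regret possible when $D$ and $B_T$ are $o(T)$ but their product is not?
- What is the lower bound when $D$ grows?

One may also ask how large $\alpha$ can be. This paper addresses all four questions.

### 1.1 Main Contributions

1. We characterise the largest ratio $\alpha^*$ that permits sublinear regret (Theorem 1). We determine it asymptotically when $d\to\infty$, and when $d=1$ and $D\to\infty$ (Theorem 2). In the second case it is asymptotically four times the earlier ratio.

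2. Our main theorem converts any policy for known constant rewards into a bandit algorithm with the same ratio (Theorem 3). This attains $\alpha^*$ exactly, with $\sqrt T$ regret and no knowledge of $B_T$.

3. Below the threshold, we remove the horizon from the regret bound (Theorem 4).

4. We prove matching lower bounds on a range of ratios that contains both $d/(d+D)$ and $d/D$ (Theorem 5).

In the table, $\tilde B$ is the largest variation within one batch of `RGA-META`, the algorithm of Bishop et al. for unknown budgets.

| Result | Ratio $\alpha$ | Order of $\alpha$-regret | Needs $B_T$ | Polynomial time |
|---|---|---|---|---|
| `RGA` | $d/(d+D)$ | $\sqrt{(K+D)TB_T}$ | yes | yes |
| `RGA-META` | $1/(1+D)$ | $(K+D)^{1/4}\tilde B^{1/2}T^{3/4}$, up to logs | no | yes |
| Theorem 4(a) | $d/(d+D)$ | $K+(1+K/D)B_T$ | no | yes |
| Corollary 1 | $d/D$ | $\sqrt{KT(1+B_T/D)}$ | no | yes |
| Corollary 1 | $(4-o(1))/D$ | $\sqrt{KT(1+B_T/d)}$ | no | yes |
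| Corollary 1 | $\alpha^*$ | $\sqrt{KT(1+B_T/d)}$ | no | not known |

### 1.2 Related Work

**Blocking Bandits.** Basu et al. [2019] introduced the stochastic model with fixed durations, and Atsidakou et al. [2021] allowed random durations. For adversarial durations and a dynamic benchmark, the guarantees of Bishop et al. [2020] are the best we know. We keep their plan of measuring the arms and then treating the measurements as constant for one batch, which builds on the restarts of Besbes et al. [2014]. Randomly shifted periodic schedules appear in Kleinberg and Immorlica [2018] and Papadigenopoulos and Caramanis [2021].

**Non-stationary Bandits.** Without blocking, square-root dynamic regret for noiseless rewards goes back to Wei et al. [2016]. Zhang [2026] gives the rate up to constants for every known budget, and Qian and Wei [2026] control static and dynamic regret together. Our lower bound adapts the hidden reward pulses used in this line of work. Detecting change through randomly placed exploration is also an established idea [Karnin and Anava, 2016, Luo et al., 2018, Auer et al., 2019], which Wei and Luo [2021] turned into a general reduction. The additional difficulty here is that an arm may be blocked when we wish to measure it, and measuring it disturbs the schedule.

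**Connection to the scheduling literature.** When a job's length is revealed on arrival, related scheduling problems admit roughly logarithmic competitive ratios [Lipton and Tomkins, 1994, Ekbatani et al., 2025]. In our setting the length is revealed after the decision, and Theorem 1 shows that a loss of order $D/d$ is unavoidable.

## 2 Preliminaries

**Adversarial blocking bandit.** Before play, an adversary fixes rewards $X_t^k\in[0,1]$ and integer durations $D_t^k$ for all arms $k\le K$ and rounds $t\le T$. In each round the learner idles or pulls one free arm. Pulling $k$ in round $t$ earns $X_t^k$, reveals $(X_t^k,D_t^k)$, and blocks $k$ in rounds $t+1,\dots,t+D_t^k-1$. A policy is *admissible* if it never pulls a blocked arm.

**Duration ranges.** We assume $a_k\le D_t^k\le b_k$ for known positive integers $a_k,b_k$, and put $d=\min_k a_k$ and $D=\max_k b_k$. The model of Bishop et al. is the *common range* case, where $a_k=d$ and $b_k=D$ for all $k$.

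**Bounded path variation.** For an interval $I$ of rounds, let
$$v(I)=\sum_{t,t+1\in I}\ \sum_{k=1}^K|X_{t+1}^k-X_t^k|.$$
We assume $v(\{1,\dots,T\})\le B_T$. No restriction is placed on the variation of the durations.

**Dynamic approximate regret.** Let $r(\pi)$ be the total reward of $\pi$, and let $\pi^*$ be an optimal offline schedule. For $\alpha\in(0,1]$, the $\alpha$-regret $\mathcal R_\pi^\alpha$ is the supremum of $\alpha r(\pi^*)-\mathbb E[r(\pi)]$ over all instances. The constants hidden in our theorems are universal.

## 3 The MAXREWARD Problem with Hidden Durations

Bishop et al. call the underlying optimisation problem MAXREWARD. We begin with a version in which the rewards equal a known vector $x\in[0,1]^K$ in every round, while the durations remain hidden. Let $\mathrm{OPT}_n(x,\mathbf D)$ be the offline optimum over $n$ rounds for the duration table $\mathbf D$.

An **$\alpha$-planner** assigns to every pair $(x,n)$ an admissible randomised policy $\pi$ that observes only the durations of its own pulls and satisfies
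$$\mathbb E[r(\pi)]\ge\alpha\,\mathrm{OPT}_n(x,\mathbf D)-\|x\|_1\qquad\text{for every }\mathbf D.\tag{1}$$
The planner has *spacing* $g\in\mathbb N$ if its pulls of any one arm are always at least $g$ rounds apart. Every planner has spacing $d$.

### 3.1 The Optimal Approximation Ratio

The additive loss in (1) may look restrictive. However, if a larger loss is unavoidable at even one horizon, the adversary can repeat it indefinitely.

**Theorem 1.** *Fix $K$ and the duration ranges.*

*(a) There is a largest $\alpha^*\in[0,1]$ for which an $\alpha^*$-planner exists.*

*(b) For each $\alpha\in(\alpha^*,1]$ there is $c>0$ such that, for all large $T$, every policy has $\alpha$-regret at least $cT$. This holds even with known constant rewards.*

*(c) $\alpha^*\le\min_k(1+\sqrt{a_k})^2/b_k$. In particular, $\alpha^*\le4a_k/b_k$ for every $k$.*

### 3.2 Explicit Planners

**Theorem 2.** *The following planners exist.*

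*(a) A polynomial-time $(d/D)$-planner with spacing $D$, which does not use $d$.*

*(b) A $(\min_k a_k/b_k)$-planner with spacing $\min_k b_k$.*

*(c) For $D\ge4^7$, a polynomial-time planner with ratio $(4-O(D^{-1/7}))/D$.*

For a common range, Theorems 1 and 2 give
$$\frac dD\le\alpha^*\le\Big(1+\frac1{\sqrt d}\Big)^2\frac dD,\qquad\text{and}\qquad\alpha^*=\frac{4-o(1)}D\quad\text{if }d=1,\ D\to\infty.$$
If each arm has its own fixed duration, part (b) gives $\alpha^*=1$.

The planner in (c) pulls an arm at random times until it meets a long duration. To see where the constant comes from, suppose that durations equal 1 with probability $p$ and $D$ otherwise. The learner then makes about $1/(1-p)$ pulls per $D$ rounds, whereas the optimum makes about $pD$. The ratio is $1/(p(1-p)D)\ge4/D$. Our proof uses a potential function to obtain the same constant for arbitrary duration sequences.

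## 4 The Adversarial Blocking Bandit Problem

We now return to unknown, changing rewards, and show that they cause no further loss in the ratio.

### 4.1 Blocking Bandit at the Threshold

The Repeating Planner Algorithm (`RPA`) runs a planner in batches, using recent measurements of the rewards. It halves the batch length once it has observed enough change. Three features remove the dependence on $D$ and the need to know $B_T$:

1. Arms that may be blocked for longer than a batch are ignored.
2. Measurements are never taken in adjacent batches, so the measured arms are always free. Their timing is random, so they also estimate the error in the planner's input.
3. When a request of the planner could interfere with a measurement, it is dropped and the planner is told that the duration was long. The planner therefore still faces a legal instance.

---

**Algorithm 1: Repeating Planner Algorithm (`RPA`)**

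**Input:** $T$, the bounds $b_k$, and a planner with spacing $g$.

1. Set $L=L_0$, the least power of two with $L_0\ge\sqrt{KT}$.

2. Start a new *stage*. If $L<K$, idle until round $T$. Otherwise call arm $k$ *active* if $b_k\le L$, and divide the coming rounds into batches $I_1,I_2,\dots$ of length $L$. Set $c_1=0$ and $c_2=1$. Independently draw fair bits $c_3,c_4,\dots$ and uniformly random injections $\tau_j$ from the active arms to $I_j$.

3. Batch $j\ge2$ is *probing* if $(c_{j-1},c_j)=(0,1)$. In such a batch, pull each active arm $k$ in round $\tau_j(k)$. Call these pulls *probes*. Let $y_j$ be the vector of their rewards, with zeros for inactive arms.

4. In batch $j\ge4$, set $x_j=y_i$, where $i$ is the latest probing batch with $i\le j-2$. Call a pair $(k,t)$ with $t\in I_j$ *reserved* if any of the following holds:
   - $k$ is inactive;
   - $t$ is among the first $b_k$ or the last $b_k$ rounds of $I_j$;
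   - the batch is probing, and either $t$ is a probe round or $|t-\tau_j(k)|<b_k$.

   Run a fresh copy of the planner on $(x_j,L)$. If it requests a reserved pair $(k,t)$, drop the request and report duration $b_k$. Otherwise make the pull and report the true duration.

5. After batch $j\ge4$, set $z_j=\min\{1,\|y_j-x_j\|_1/g\}$ if the batch was probing, and $z_j=0$ otherwise. If $z_4+\dots+z_j>KT/L^2$, halve $L$ and go to step 2.

---

**Theorem 3.** *Given an $\alpha$-planner with spacing $g\le\min_k b_k$, `RPA` is admissible. Simultaneously for all $B_T\ge0$, its $\alpha$-regret is*
$$O\Big(\sqrt{KT(1+B_T/g)}\Big).$$

Inserting the planners of Section 3 gives the following.

**Corollary 1.** *Without knowing $B_T$, `RPA` achieves:*

- *$\alpha^*$-regret $O(\sqrt{KT(1+B_T/d)})$;*
- *the same bound in polynomial time at the ratio of Theorem 2(c);*
- *for a common range, $(d/D)$-regret $O(\sqrt{KT(1+B_T/D)})$ in polynomial time.*

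These bounds are sublinear whenever $K(1+B_T)=o(T)$, whatever the value of $D$. This answers the first two questions of Bishop et al.

### 4.2 Blocking Bandit below the Threshold

A learner who targets $\alpha<1$ can spend a fraction $1-\alpha$ of the rounds on exploration. The Queued Greedy Algorithm (`QGA`) does so, and orders its pulls so that it never meets a blocked arm.

---

**Algorithm 2: Queued Greedy Algorithm (`QGA`)**

**Input:** $d$ and $\alpha$.

1. Put $F=d/\alpha$. Frame $j$ is $I_j=\{\lfloor(j-1)F\rfloor+1,\dots,\lfloor jF\rfloor\}$. Place the arms in a queue and give each the estimate 2.

2. At the start of frame $j$, select the $\min\{d,K\}$ arms with the largest estimates. Then add unselected arms from the front of the queue until $\min\{|I_j|,K\}$ arms are selected.

3. Pull the selected arms in queue order, and idle in any remaining rounds of the frame. After each pull, replace the arm's estimate by its reward and move it to the back of the queue.

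---

**Theorem 4.** *(a) If $\alpha\le d/D$ and $\alpha<1$, then `QGA` is admissible and its $\alpha$-regret is at most*
$$\alpha K+3\min\{d,K\}+\Big(4+\frac{2\alpha K}{(1-\alpha)d}\Big)B_T.$$
*At $\alpha=d/(d+D)$, this is at most $4K+(4+2K/D)B_T$.*

*(b) For every $\alpha<\alpha^*$, some policy has $\alpha$-regret $O\big(D(K+D)(1+B_T)/(\alpha^*-\alpha)\big)$.*

*Neither policy uses $T$ or $B_T$.*

## 5 Discussions

**Matching regret lower bound.** The next theorem addresses the third question of Bishop et al.

**Theorem 5.** *Consider a common range with $K\ge128D$, $B_T\ge d$ and $d/(2D)\le\alpha\le d/D$. Then*
$$\inf_\pi\mathcal R^\alpha_\pi=\Theta\left(\min\left\{\alpha T,\ \sqrt{\frac{KTB_T}{D}},\ \frac{KB_T}{(1-\alpha)D}\right\}\right),$$
*where the last term is $+\infty$ if $\alpha=1$.*

For example, if all durations equal $D$, the exact regret ($\alpha=1$) is $\Theta(\min\{T,\sqrt{KTB_T/D}\})$ in this regime. Longer blocking lowers the regret, because an unnoticed change in one arm affects only one pull in $D$.

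**Relation to earlier lower bounds.** Bishop et al. support the tightness of their rate with the lower bound for $D=1$ and $\alpha=1$. Theorem 4 shows that this lower bound does not carry over to the ratio $d/(d+D)$ of their upper bound. Their linear lower bound for $D=\Theta(T)$ compares the learner with a greedy policy that is optimal on the instances used. It thus concerns a ratio above $\alpha^*$ and is consistent with Theorem 3.

**Remaining questions.** We have no closed form for $\alpha^*$ in general, and our planner at exactly $\alpha^*$ solves a game of exponential size. In the regime of Theorem 5, the regret bound at $\alpha^*$ is tight when $d=D$. We do not know its optimal order when $d<D$.

## Broader Impact

This work is theoretical. It describes limits on allocating reusable resources under uncertainty, and we see no direct societal risk.

## A Proofs for Theorems from Section 3

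To *trim* a feasible schedule, delete the last pull of each arm. With constant rewards $x$, this costs at most $\|x\|_1$. All arms are free after a trimmed schedule ends, so trimmed schedules can be concatenated.

*Proof of Theorem 1.* **(a)** Consider the finite zero-sum game in which the learner chooses a deterministic admissible policy for $n$ rounds, and the adversary chooses $\mathbf D$. The learner pays $\alpha\,\mathrm{OPT}_n(x,\mathbf D)-r(\pi)$. The value $V_n(\alpha,x)$ of this game is continuous in $\alpha$.

An $\alpha$-planner exists exactly when $V_n(\alpha,x)\le\|x\|_1$ for all $n$ and $x$. The set of such $\alpha\in[0,1]$ is closed and contains 0, so it has a maximum.

**(b)** If $\alpha>\alpha^*$, then $V_n(\alpha,x)=\|x\|_1+\eta$ for some $n$, $x$ and $\eta>0$. By the minimax theorem, some distribution on tables forces at least this expected payment from every policy. Use the constant rewards $x$, and fill $\lfloor T/n\rfloor$ consecutive segments with independent draws from that distribution.

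Condition on the learner's coins and on all earlier segments. Its behaviour in the next segment is then a pure strategy of the game, so its expected payment there is at least $\|x\|_1+\eta$. Concatenating the trimmed optimal schedules of the segments costs the offline optimum at most $\|x\|_1$ per segment. The learner earns at most $n$ in the leftover rounds. Hence its $\alpha$-regret is at least $\eta\lfloor T/n\rfloor-n$.

**(c)** Fix $k$ and write $a=a_k$, $b=b_k$. Give arm $k$ reward 1 and all other arms reward 0. Mark each round independently as short with probability $p=1/(1+\sqrt a)$, and as long otherwise. Arm $k$ has duration $a$ in short rounds and $b$ in long rounds.

Given the past, each pull of the planner is long with probability $1-p$. At most $n/b+1$ pulls of $k$ are long, so the planner's expected reward is at most $(n/b+1)/(1-p)$.

An offline schedule can pull $k$ in every short round in which it is free. The gaps between its pulls are i.i.d. with mean $a+(1-p)/p=a+\sqrt a$. By the elementary renewal theorem, $\mathbb E[\mathrm{OPT}_n]\ge(1-o(1))\,n/(a+\sqrt a)$. Averaging (1) over the table and letting $n\to\infty$ gives
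$$\alpha^*\le\frac{a+\sqrt a}{(1-p)b}=\frac{(1+\sqrt a)^2}{b}.\qquad\square$$

*Proof of Theorem 2.* Order the arms so that $x^1\ge\dots\ge x^K$, and set $x^{K+1}=0$. Let $A_i$ be the planner's expected number of pulls of arm $i$, and let $N_i$ be the number in an optimal schedule. To prove (1), it suffices to show that
$$\sum_{i\le j}A_i\ge\alpha\sum_{i\le j}N_i-j\qquad\text{for all }j\le K.\tag{2}$$
Indeed, multiplying (2) by $x^j-x^{j+1}$ and summing over $j$ gives (1).

**(a)** Draw $U$ uniformly modulo $D$. Pull arm $i\le\min\{K,D\}$ in the rounds congruent to $U+i$. For these arms, $A_i=n/D$ and $N_i\le n/d+1$, which gives (2) for $j\le D$. For $j>D$, the left side of (2) equals $n$, which is at least $\sum_iN_i$.

**(b)** Consider periodic schedules that are feasible for the constant durations $a_k$. They correspond to closed walks in the finite graph whose vertices are the vectors of residual blocking times. Hence one of them, $(\sigma_i)_{i\in\mathbb Z}$ with period $P$, has maximum average reward $\mu$. Trimming an optimal schedule for $\mathbf D$ and repeating it shows that $\mathrm{OPT}_n(x,\mathbf D)\le n\mu+\|x\|_1$.

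Put $\alpha=\min_k a_k/b_k$ and draw $U$ uniformly from $[0,P)$. Play $\sigma_i$ in round $\lceil(i+U)/\alpha\rceil$ whenever this round lies in $[1,n]$. Distinct indices receive distinct rounds, since $\alpha\le1$. Pulls of arm $k$ are at least $\lfloor a_k/\alpha\rfloor\ge b_k$ rounds apart. Counting idling as reward 0, the expected reward in round $t$ is
$$\int_{\alpha(t-1)}^{\alpha t}\frac1P\sum_{i:\ y-P<i\le y}x^{\sigma_i}\,dy=\alpha\mu.$$
This proves (1).

**(c)** Set
$$M=\lfloor D^{1/7}\rfloor\ge4,\qquad q=M^{-3},\qquad w=M^6,\qquad F=D+w,\qquad\alpha=\frac{4(1-2/M)}{(1+20/M)F}.$$
Then $5w\le F\le(1+1/M)D$, so $\alpha=(4-O(D^{-1/7}))/D$. For the analysis, extend the table beyond round $n$ in any legal way.

*Attempts.* Fix an arm $i$. Let $\chi_s=1$ if $D_s^i\le M$, and $\chi_s=0$ otherwise. An *attempt* pulls the arm with probability $q$ in each round in which it is free. After a pull in round $s$, it stops if $\chi_s=0$, and it stops with probability $1/M$ if $\chi_s=1$.

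Let $h(s)$ be the expected number of pulls of an attempt that starts in round $s$ with the arm free. Then $1\le h(s)\le M$, and
$$h(s)=(1-q)h(s+1)+q\big[1+(1-1/M)\chi_s\,h(s+D_s^i)\big].$$
The bracket lies in $[1,M]$, so $|h(s)-h(s+1)|\le qM=M^{-2}$.

*A potential inequality.* Write $u=h(s+1)$ and $\delta=(h(s)-u)/q$. If $\chi_s=0$, then $\delta=1-u$. If $\chi_s=1$, then $h(s+D_s^i)\ge u-1/M$, and so $\delta\ge1-(u+1)/M$. We claim that
$$u+(4-u)_+\,\delta\ge4\chi_s-15/M.\tag{3}$$
For $u\ge4$ this is immediate. For $u<4$ and $\chi_s=0$, the left side equals $(u-2)^2\ge0$. For $1\le u<4$ and $\chi_s=1$, it is at least $u+(4-u)(1-5/M)\ge4-15/M$.

Let $\phi(y)=\frac12(4-y)_+^2$. Its derivative $-(4-y)_+$ is 1-Lipschitz, and $|\delta|\le M$. Therefore
$$(4-u)_+\,\delta\le\frac{\phi(h(s+1))-\phi(h(s))}{q}+\frac1{2M}.$$
Put $n'=(n-w)_+$ and $H=\sum_{s=1}^{n'}h(s+1)\ge n'$. Summing (3), and using $0\le\phi\le9/2$ on $[1,\infty)$, we get
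$$4\sum_{s\le n'}\chi_s\le H+\frac{16n'}M+\frac92M^3.$$
In the first $n'$ rounds, any schedule makes at most $n'/M+1$ pulls of arm $i$ with $\chi_s=0$. Thus $N_i\le\sum_{s\le n'}\chi_s+n'/M+1+w$, and
$$4N_i\le(1+20/M)H+5w.\tag{4}$$

*Truncation.* The expected number of rounds from the start of an attempt through its last pull is at most $M(1/q+M)\le2M^4$. By Markov's inequality, it makes a pull after its first $w$ rounds with probability at most $2/M^2$. Given such a pull, the expected number of pulls from that one onwards is at most $M$. Cutting the attempt off after $w$ rounds therefore loses at most $2/M$ pulls in expectation.

*The planner.* Draw $U$ uniformly modulo $F$. For each $i\le\min\{4,K\}$, start a truncated attempt on arm $i$ in every round congruent to $U+iw$. Attempts on different arms do not overlap, since $4w\le F$. An arm is free at the start of its next attempt, since $F=w+D$.

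Each round starts an attempt on arm $i$ with probability $1/F$. Hence
$$A_i\ge\frac{H-2n'/M}{F}\ge\frac\alpha4(1+20/M)H.$$
Note that $\alpha w\le4/5$. By (4) we obtain $A_i\ge\alpha N_i-1$, which proves (2) for $j\le4$. From $H\ge n-w$ we obtain $A_i\ge\alpha n/4-1$. Summing this over the four arms proves (2) for $j>4$. $\square$

## B Proofs for Theorems from Section 4

**Lemma 1.** *Let $f\ge0$ be defined on an interval $I$ of at least $g$ rounds. If the points of $S\subseteq I$ are at least $g$ apart, then*
$$\sum_{t\in S}f(t)\le\frac2g\sum_{t\in I}f(t)+2\sum_{t,t+1\in I}|f(t+1)-f(t)|.$$

*Proof.* Cover $I$ by consecutive intervals of $g$ rounds, shifting the last one back so that it fits in $I$. Each interval contains at most one point of $S$. At that point, $f$ is at most its average on the interval plus its variation on the interval. No round is covered more than twice. $\square$

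*Proof of Theorem 3.* By Theorem 1, $\alpha\le4a_k/b_k$ for every $k$.

**Step 1: admissibility.** The first batch of a stage is idle, so all active arms are free after it. An executed request for arm $k$ avoids the last $b_k$ rounds of its batch, so its block ends within that batch. A probe of $k$ can block it only as far as the first $b_k$ rounds of the next batch. Those rounds are reserved, and that batch is not probing.

Within a batch, executed requests avoid all probe rounds and stay at distance at least $b_k$ from the probe of $k$. They are compatible with one another because the planner is told their true durations. Hence `RPA` is admissible, and every probe succeeds.

It follows that the bits and injections alone determine the measurements, the stage boundaries and the reserved pairs. All of these are independent of the planner's coins.

**Step 2: one batch.** Condition on all bits and injections, and consider a complete batch $j\ge4$. Define a virtual table that equals $b_k$ on reserved pairs $(k,t)$ and $D_t^k$ elsewhere. This table is fixed and legal, and the planner receives exactly its feedback. So (1) applies to it.

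For each arm $k$, the reserved rounds consist of at most $K$ probe rounds, common to all arms, and at most four intervals of at most $b_k$ rounds each. For an inactive arm one interval suffices, since $L<b_k$. The planner requests $k$ at most once in each such interval. Hence at most $5K$ requests are dropped.

Now restrict $\pi^*$ to the batch and delete its reserved pairs. What remains is feasible for the virtual table. The deleted reward, multiplied by $\alpha$, is at most
$$K+\sum_k4\alpha\lceil b_k/a_k\rceil\le K+\sum_k8\alpha b_k/a_k\le33K.$$

It remains to compare $x_j$ with the true rewards. For active $k$, put $f_k(t)=|X_t^k-x_j^k|$, and define
$$e_j=\sum_{k\text{ active}}\ \sum_{t\in I_j}f_k(t),\qquad\mu_j=\min\Big\{1,\frac{e_j}{gL}\Big\}.$$
Active arms satisfy $\max\{g,a_k\}\le b_k\le L$, so Lemma 1 applies to them. It shows that the error $f_k$, summed over the executed requests, is at most $2e_j/g+2v(I_j)$. For the remaining pulls of $\pi^*$, apply the lemma with gap $a_k$ and use $\alpha/a_k\le4/b_k\le4/g$. Their total error, multiplied by $\alpha$, is at most $8e_j/g+2v(I_j)$.

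The additive loss in (1) is at most $K$. So the conditional expected $\alpha$-regret of the batch is at most $39K+4v(I_j)+10e_j/g$. It is also at most $L$, and therefore at most
$$39K+4v(I_j)+10L\mu_j.\tag{5}$$

**Step 3: the probes estimate the error.** Condition only on earlier stages, and consider a stage with $L\ge K$. The quantities $x_j$, $\mu_j$ and $z_j$ are functions of this stage's bits and injections. We define them for every $j\ge4$ whose batch fits within the horizon, whether or not the stage reaches it. Put $z_3=0$.

Let $\mathcal F_j$ be generated by the bits and injections with index at most $j$. Then $x_j$ and $\mu_j$ are $\mathcal F_{j-2}$-measurable. Given $\mathcal F_{j-2}$, batch $j$ is probing with probability $1/4$, independently of $\tau_j$.

Condition on $\mathcal F_{j-2}$. Choose $\lambda\in[0,1]$ so that
$$Y=\frac\lambda g\sum_{k\text{ active}}f_k(\tau_j(k))$$
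has mean $\mu_j$. This is possible because the mean at $\lambda=1$ is $e_j/(gL)$. Each summand of $Y$ lies in $[0,1]$. Two distinct arms receive any given pair of rounds with probability at most $1/(L(L-1))\le2/L^2$. Hence $\mathbb E[Y^2]\le\mu_j+2\mu_j^2\le3\mu_j$.

Since $\min\{1,y\}\ge y-y^2/4$, we get $\mathbb E[\min\{1,Y\}]\ge\mu_j/4$. In a probing batch $z_j\ge\min\{1,Y\}$, so
$$\mathbb E[z_j\mid\mathcal F_{j-2}]\ge\mu_j/16.\tag{6}$$

Let $E_j\in\mathcal F_{j-2}$ be the event that $\sum_{4\le i\le j-2}z_i\le KT/L^2$. If batch $j$ is reached, then $E_j$ holds. Conversely, suppose that $E_j$ holds and $z_j>0$. Probing batches are never adjacent, so $z_{j-1}=0$ and batch $j$ is reached. By (6) and the stopping rule,
$$\mathbb E\sum_{j\text{ reached}}\mu_j\le\mathbb E\sum_j\mathbf 1_{E_j}\mu_j\le16\,\mathbb E\sum_j\mathbf 1_{E_j}z_j=16\,\mathbb E\sum_{j\text{ reached}}z_j\le16\Big(\frac{KT}{L^2}+1\Big).\tag{7}$$

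**Step 4: summing over stages.** The terms $4v(I_j)$ in (5) total at most $4B_T$ over the whole run, so we set them aside. In each stage, the first three batches and a possible incomplete batch cost at most $4L$. By (5) and (7), a stage therefore costs at most
$$164L+199KT/L$$
in expectation. This bound also covers a final stage with $L<K$, whose regret is at most $T\le KT/L$.

In a probing batch, $x_j$ is the measurement from the preceding probing batch. Thus $\sum_jz_j\le B_T/g$ in every stage. A stage can therefore trigger a halving only if $L^2>gKT/B_T$. So all batch lengths are distinct powers of two between
$$L_{\min}=\min\Big\{L_0,\tfrac12\sqrt{gKT/B_T}\Big\}$$
and $L_0<2\sqrt{KT}$, with $L_{\min}=L_0$ if $B_T=0$. Summing the two geometric series bounds the regret by
$$328L_0+398KT/L_{\min}+4B_T=O\Big(\sqrt{KT(1+B_T/g)}\Big)+4B_T.$$

If $B_T\le KT/g$, then $B_T\le\sqrt{KTB_T/g}$ and we are done. Otherwise the regret is at most
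$$\alpha r(\pi^*)\le\min\Big\{T,\sum_k\alpha\Big(\frac T{a_k}+1\Big)\Big\}\le\min\{T,K\}+\frac{4KT}g\le\sqrt{KT}+4\sqrt{\frac{KTB_T}g}.\qquad\square$$

*Proof of Theorem 4.* **(a)** We have $F\ge D$ and $F>d$. Every frame has $\lfloor F\rfloor$ or $\lceil F\rceil$ rounds, and so at least $D$ rounds.

*Admissibility.* If $K\le\lfloor F\rfloor$, every frame pulls all arms in the same order, and the gaps are frame lengths. Otherwise frame $j$ selects exactly $|I_j|$ arms. Let $k$ be a selected arm that has been pulled before. A selected arm behind $k$ in the queue has been pulled since the previous pull of $k$. A selected arm ahead of $k$ is pulled before it in this frame. So the two pulls of $k$ are at least $|I_j|\ge D$ rounds apart.

*The estimates are recent.* Unpulled arms have the largest estimates and stand at the front of the queue. Hence all arms are pulled in the first $K$ rounds.

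Let $m=\lceil K/(F-d)\rceil$, and suppose that arm $k$ is not selected during $m$ consecutive frames. Every arm added from the front in these frames moves from ahead of $k$ to behind it. The added arms are therefore distinct, and there are at most $K-1$ of them. But their number exceeds $mF-1-md\ge K-1$, a contradiction. So every arm is pulled in any $m$ consecutive frames.

*The benchmark.* For real $s$, let $W(s)$ be the reward that $\pi^*$ earns in the rounds in $(s-d,s]$. These pulls use distinct arms, so there are at most $\min\{d,K\}$ of them. Since $\int_0^\infty W(s)\,ds=d\,r(\pi^*)$, we have
$$\alpha r(\pi^*)=\frac1F\int_0^\infty W(s)\,ds\le\sum_{j\ge1}W_j,\qquad\text{where }W_j=\sup_{(j-1)F<s\le jF}W(s).$$

Call $j$ *regular* if $(j-1)F\ge K$ and $jF\le T$. Since $W(s)=0$ for $s\ge T+d$, at most $K/F+3$ other indices have $W_j>0$. Together they contribute at most $\alpha K+3\min\{d,K\}$.

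For regular $j$, let $G_j$ be the sum of the $\min\{d,K\}$ largest estimates at the start of frame $j$. Let $J_j$ be the union of frames $\max\{1,j-m\},\dots,j$. Every estimate was observed in $J_j$, and all rounds involved in $W_j$ lie in $I_{j-1}\cup I_j\subseteq J_j$. The pulls in one window use distinct arms, so $W_j\le G_j+v(J_j)$. In the same way, `QGA` earns at least $G_j-v(J_j)$ in frame $j$.

The regular frames thus contribute at most
$$2\sum_jv(J_j)\le2(m+1)B_T\le\Big(4+\frac{2K}{F-d}\Big)B_T.$$
Substituting $F-d=(1-\alpha)d/\alpha$ completes the proof.

**(b)** Put $\eta=\alpha^*-\alpha$, $c=K+2D$ and $L=D\lceil(c+K)/\eta\rceil$. Use batches $I_j$ of length $L$. In each batch, idle for $D$ rounds, pull every arm once to obtain a vector $x_j$, and idle for another $D$ rounds. Then run an $\alpha^*$-planner on $(x_j,L-c)$.

Every reward in the batch is within $v(I_j)$ of its measurement. By (1), a complete batch has $\alpha^*$-regret at most $(c+K)\|x_j\|_\infty+2Lv(I_j)$. An incomplete batch costs at most $L$.

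An offline schedule can pull, at each multiple of $D$ in a complete batch $j$, an arm attaining $\|x_j\|_\infty$. Summing over complete batches, we get
$$\eta\,r(\pi^*)\ge\frac{\eta L}D\sum_j\big(\|x_j\|_\infty-v(I_j)\big)\ge(c+K)\sum_j\|x_j\|_\infty-LB_T.$$
On each instance, the $\alpha$-regret equals the $\alpha^*$-regret minus $\eta\,r(\pi^*)$. It is therefore at most $L(1+3B_T)$. $\square$

## C Proof of Theorem 5

A *cell* is a set of arm–round pairs. The learner *visits* a cell by pulling one of its pairs.

**Lemma 2.** *Let $\omega$ be chosen uniformly from $m$ disjoint cells, independently of all other randomness. Suppose that this choice changes only the rewards inside $\omega$. Let $S$ be the event that the learner visits $\omega$. Let $N$ count the distinct cells, among these $m$, visited up to and including the first visit to $\omega$, or in the whole run if $S$ fails. Then $\Pr(S)\le2\,\mathbb E[N]/m$.*

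*Proof.* Fix the other randomness. Suppose that the learner visits $n\le m$ distinct cells when no cell is changed. The actual run agrees with this run until it reaches $\omega$. Hence $\Pr(S)=n/m$, and $\mathbb E[N]=\sum_{i=1}^n(1-(i-1)/m)\ge n/2$. $\square$

*Proof of Theorem 5.* **Upper bound.** The bound $\alpha T$ is trivial. For $\alpha<1$, Theorem 4(a) gives $O(KB_T/((1-\alpha)D))$, because $\alpha/d\le1/D$, $d\le B_T$ and $K\ge D$.

If $\alpha\le1/2$, the geometric mean of these two bounds is $O(\sqrt{KTB_T/D})$, and hence so is their minimum. If $\alpha>1/2$, then $B_T\ge d>D/2$, and Corollary 1 gives $O(\sqrt{KTB_T/D})$.

**Lower bound.** We construct two random instances and bound the average regret on each. Set aside $D$ *baseline* arms. From the others, form $d$ groups of
$$m=\lfloor(K-D)/d\rfloor\ge K/(2d)$$
arms each. Put $n=\lfloor B_T/d\rfloor$ and $B'=nd\in[B_T/2,B_T]$.

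Both instances have at most $n$ phases. In each phase, each group contains one *good* cell, consisting of a single arm during an interval, with reward $1/2$. Good cells are chosen uniformly and independently. Baseline rewards are constant, and all other rewards are 0. The variation is therefore at most $nd\le B_T$.

**First instance.** The baseline rewards are 0. Phases have length $\lfloor K/128\rfloor$ and are cut off at the horizon. A cell is one arm during a whole phase. Each arm–round pair is marked short (duration $d$) or long (duration $D$) by an independent fair coin.

In a round $t\equiv i\pmod d$, the comparator pulls the good arm of group $i$ if that pair is short. This schedule is feasible. In a phase of $w$ rounds it makes $w/2$ good pulls in expectation.

The learner makes at most $w$ pulls in the phase. By Lemma 2, summed over the groups, it visits at most $2w/m\le4wd/K$ good cells in expectation. Each good cell allows at most $1+w/D$ long pulls. Each pull is long with probability $1/2$, given the past and the good cells. So the learner's expected number of good pulls is at most
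$$2\Big(1+\frac wD\Big)\frac{4wd}K=\frac{8wd}D\cdot\frac{D+w}K\le\frac{wd}{8D}.$$
Since $\alpha w/2\ge wd/(4D)$, the phase contributes regret at least $wd/(16D)$. Summing over the phases gives
$$\mathcal R_\pi^\alpha\ge\frac d{16D}\min\{T,\ n\lfloor K/128\rfloor\}=\Omega\big(\min\{\alpha T,\ KB_T/D\}\big).$$
This proves the lower bound when $\alpha\le1/2$, and also when $T<2B'$.

**Second instance.** Now let $\alpha>1/2$ and $T\ge2B'$. Then $d>D/2$. Give every pull duration $D$, and set
$$\ell=\left\lfloor\min\left\{\frac14\sqrt{\frac{KT}{B'D}},\ \frac K{64(1-\alpha)D},\ \frac T{2B'}\right\}\right\rfloor,\qquad Q=\Big\lfloor\frac T{n\ell D}\Big\rfloor,\qquad\beta=\frac\ell{mQ}.$$
All three terms in the minimum are at least 1, so $\ell\ge1$. Also $n\ell D\le2B'\ell\le T$, so $Q\ge1$ and $Q\ge T/(2n\ell D)$. Consequently,
$$\beta\le\frac{4B'\ell^2D}{KT}\le\frac14,\qquad(1-\alpha)\beta T\le\frac{B'\ell}{16}.\tag{8}$$

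The baseline rewards are $\beta$. Each of the $n$ phases consists of $Q$ slots of $\ell D$ rounds. A cell is one arm during one slot, so each group has $mQ$ cells per phase.

The comparator cycles through the baseline arms with period $D$. In a round $t\equiv i\pmod D$ with $1\le i\le d$, it instead pulls the good arm of group $i$ if that group has one in round $t$. Each arm is used in only one residue class, so the schedule is feasible. It earns
$$\beta T+B'\ell(1/2-\beta)\ge\beta T+B'\ell/4.$$

We measure the learner's reward relative to $\beta$ per round. Fix a group and a phase, and let $S$ and $N$ be as in Lemma 2. The good cell gains the learner at most $\ell(1/2-\beta)\mathbf 1_S$. Visits to the other cells lose at least $\beta(N-\mathbf 1_S)$. The expected net gain is thus at most
$$\frac\ell2\Pr(S)-\beta\,\mathbb E[N]\le\Big(\frac\ell{mQ}-\beta\Big)\mathbb E[N]=0.$$
No other action earns more than $\beta$, so the learner's expected total is at most $\beta T$. By (8),
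$$\mathcal R_\pi^\alpha\ge\frac{\alpha B'\ell}4-(1-\alpha)\beta T\ge\frac{B'\ell}{16}=\Omega\left(\min\left\{T,\ \sqrt{\frac{KTB_T}D},\ \frac{KB_T}{(1-\alpha)D}\right\}\right).\qquad\square$$
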